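# Curvature-Independent Methods for Solving Variational Inequality Problems with Inequality Constraints on Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The merit function of Taji and Fukushima is the value of a quadratic program whose constraints are linearized at the current point. This program can be posed in a tangent space of a Riemannian manifold, and we ask whether curvature then affects it. We consider a strongly monotone vector field and geodesically convex constraints satisfying Slater's condition, on an arbitrary complete manifold. We show that the penalized merit function is a global error bound, and that a line search along the solution of the quadratic program converges linearly. The rate is explicit in terms of bounds on the data and contains no geometric constant. The same holds for the Newton direction when the Jacobian and the constraint Hessians are Lipschitz continuous.

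On Hadamard manifolds we obtain a method that needs $O((L/\mu)\log(2L/\mu)\log(1/\varepsilon))$ evaluations of the field, where $\mu$ is its modulus and $L$ is its Lipschitz constant on a ball around the solution. This is within a logarithmic factor of the Euclidean lower bound. Curvature bounds for the manifold and the constraints enter only the number of quadratic programs. A nearly optimal bound for solvable monotone problems follows.

# 1 Introduction

Let $X$ be a connected complete Riemannian manifold with tangent spaces $X_x$, and let $F$ be a continuously differentiable vector field on $X$. The problem studied here is to find $x^*\in S$ such that

$$\langle F(x^*),u\rangle\ge 0\quad\text{for all } u\in X_{x^*}\text{ with }\exp_{x^*}u\in S. \tag{1}$$

The feasible set is

$$S=\{x\in X\mid c_i(x)\le 0,\ i=1,\dots,m\}, \tag{2}$$

where the functions $c_i$ are twice continuously differentiable and geodesically convex. On Hadamard manifolds, (1) is the problem introduced by Németh [9].

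For $X=R^n$, Taji and Fukushima [12, 13] replaced $S$ by its linearization at the current point, both in the regularized gap function of Fukushima [4] and in the Newton subproblem. Their purpose was to make every step finite. For strongly monotone $F$, the convergence theorem in [12] assumes bounded iterates and a sufficiently large penalty parameter, and gives no global rate. First order methods with linearized constraints in $R^n$ are studied in [15, 18].

On a manifold, linearization has a second advantage. The set $\exp_x^{-1}S$ need not be convex, so the direct analogue of the regularized gap function is a nonconvex problem. The linearized set is always a polyhedron in $X_x$. This suggests asking whether the construction of Taji and Fukushima depends on the curvature of $X$ at all.

Most rates known for (1) do depend on curvature, because their proofs compare distances in the triangle formed by two iterates and the solution. Examples are the extragradient methods of Hu et al. [5] and the constrained min-max methods of Martínez-Rubio et al. [8]. Two exceptions are closest to this paper.

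- Cai et al. [1] proved a curvature-independent rate of order $(L/\mu)^2\log(1/\varepsilon)$ for strongly monotone games without constraints. They monitor $\|F\|$ along the geodesic actually travelled. With constraints, $\|F\|$ need not vanish at the solution.
- Roux, Martínez-Rubio and Pokutta [11] nearly matched the Euclidean oracle complexity for constrained min-max problems on Hadamard manifolds. Their implicit updates use the payoff function, which a general monotone field does not have.

We show that the merit function of Taji and Fukushima can take the place of $\|F\|$ in the approach of [1]. Under strong monotonicity and Slater's condition, this gives curvature-independent linear rates on every complete manifold. One is for a first order method and the other, under Lipschitz continuity of the derivatives, is for the Newton method (Theorem 4.1).

On Hadamard manifolds we then reduce the number of evaluations of the field from order $(L/\mu)^2$ to order $L/\mu$, up to logarithms (Theorem 5.1), and treat monotone fields as well (Corollary 5.1). To our knowledge, Theorem 4.1 is the first curvature-independent rate for general strongly monotone fields with nonlinear constraints. The bounds of Section 5 appear to be new for general fields even without constraints.

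# 2 Preliminaries

Given $u\in X_x$, we write $x_t=\exp_x(tu)$ and denote by $P_t:X_x\to X_{x_t}$ the parallel transport along this geodesic. By completeness, for all $x,y$ there is a *minimizing vector* from $x$ to $y$, that is, a vector $u\in X_x$ with $\exp_xu=y$ and $\|u\|=\operatorname{dist}(x,y)$. The closed ball is denoted by $B(x,D)$. A $C^1$ vector field $V$ with covariant derivative $\nabla V$ satisfies

$$P_t^{-1}V(x_t)-V(x)=\int_0^tP_s^{-1}\nabla V(x_s)P_su\,ds. \tag{3}$$

We call $F$ *strongly monotone* with modulus $\mu>0$ if $\langle\nabla F(x)u,u\rangle\ge\mu\|u\|^2$ for all $x$ and $u$, and *monotone* if this holds with $\mu=0$. By (3),

$$\langle P_t^{-1}F(x_t)-F(x),u\rangle\ge\mu t\|u\|^2\qquad(t\ge0). \tag{4}$$

In particular, if $y=\exp_xu$ and $u'=-P_1u$, then $\exp_yu'=x$ and

$$-\langle F(x),u\rangle\ge\mu\|u\|^2+\langle F(y),u'\rangle. \tag{5}$$

Convexity of $c_i$ means $\nabla^2c_i\succeq0$. We put

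$$l_i(x,u)=c_i(x)+\langle\nabla c_i(x),u\rangle,\qquad v(x)=\max\{0,c_1(x),\dots,c_m(x)\}.$$

If $\nabla^2c_i\preceq KI$ on the segment from $x$ to $x_t$, then

$$0\le c_i(x_t)-(1-t)c_i(x)-t\,l_i(x,u)\le\tfrac12Kt^2\|u\|^2. \tag{6}$$

The left inequality needs only convexity. It shows that $l_i(x,u)\le c_i(\exp_xu)$.

Next let $g$ be a $C^2$ function with $0\preceq\nabla^2g\preceq CI$ on the segment, and let $b=P_t^{-1}\nabla g(x_t)-\nabla g(x)$. By (3), $b=tQu$ for a symmetric operator $Q$ with $0\preceq Q\preceq CI$. Hence

$$\|b\|^2\le tC\langle b,u\rangle. \tag{7}$$

Throughout the paper we assume Slater's condition: there are $\hat x\in X$ and $\delta>0$ with

$$c_i(\hat x)\le-\delta,\qquad i=1,\dots,m. \tag{8}$$

We also assume that $F$ is strongly monotone with modulus $\mu$. The Karush-Kuhn-Tucker conditions for (1) are

$$F(x^*)+\sum_i\lambda_i^*\nabla c_i(x^*)=0,\qquad c_i(x^*)\le0,\quad\lambda_i^*\ge0,\quad\lambda_i^*c_i(x^*)=0. \tag{9}$$

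Suppose they hold and $\exp_{x^*}u=x$. Then

$$\langle F(x^*),u\rangle=-\sum_i\lambda_i^*l_i(x^*,u)\ge-\|\lambda^*\|_1v(x),$$

so $x^*$ solves (1). Together with (5), this gives

$$-\langle F(x),e\rangle\ge\mu\|e\|^2-\|\lambda^*\|_1v(x)\quad\text{whenever }\exp_xe=x^*. \tag{10}$$

If $x$ also solves (1), then (10) forces $e=0$. Thus a point satisfying (9) is the only solution.

# 3 A merit function

Following [12, 13], we define

$$T(x)=\{u\in X_x\mid l_i(x,u)\le0,\ i=1,\dots,m\},$$

$$f(x)=\max_{u\in T(x)}\Big\{-\langle F(x),u\rangle-\frac\mu2\|u\|^2\Big\},\qquad\theta_r(x)=f(x)+r\,v(x). \tag{11}$$

The polyhedron $T(x)$ contains every $u$ with $\exp_xu\in S$. We denote the unique maximizer in (11) by $h(x)$. In the notation of [12], we have chosen $G=\mu I$. We have also replaced the sum of the constraint violations by their maximum, which keeps $m$ out of the estimates.

For $\gamma>0$, $w\in X_x$ and $\lambda\in R^m_+$, let

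$$\begin{aligned}\Psi_\gamma(x,w,\lambda)&=\frac1{2\gamma}\Big\|w+\sum_i\lambda_i\nabla c_i(x)\Big\|^2-\sum_i\lambda_ic_i(x)\\&=\max_{u\in X_x}\Big\{-\langle w,u\rangle-\frac\gamma2\|u\|^2-\sum_i\lambda_il_i(x,u)\Big\}.\end{aligned} \tag{12}$$

By quadratic programming duality, $f(x)=\min_{\lambda\ge0}\Psi_\mu(x,F(x),\lambda)$. Let $\Lambda(x)$ be the set of minimizers. Every $\lambda\in\Lambda(x)$ satisfies

$$\mu h(x)=-F(x)-\sum_i\lambda_i\nabla c_i(x),\qquad\sum_i\lambda_il_i(x,h(x))=0. \tag{13}$$

Finally, we put $r_0=\|F(\hat x)\|^2/(2\mu\delta)$.

**Lemma 3.1** *The function $f$ is continuous and has bounded level sets. Moreover, $\|\lambda\|_1\le r_0+f(x)/\delta$ for every $\lambda\in\Lambda(x)$.*

**Proof.** Let $u$ be a minimizing vector from $x$ to $\hat x$. Then $l_i(x,u)\le-\delta$ for all $i$. For $\lambda\in\Lambda(x)$, (12) and (5) give

$$f(x)\ge\frac\mu2\|u\|^2-\|F(\hat x)\|\,\|u\|+\delta\|\lambda\|_1\ge-\delta r_0+\delta\|\lambda\|_1.$$

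The first inequality bounds the level sets and the second bounds $\lambda$. Since $f\le\|F\|^2/(2\mu)$, the sets $\Lambda(x)$ are locally uniformly bounded. Locally, $f$ is therefore the minimum of a continuous function over a fixed compact set of multipliers, and so it is continuous. □

The next lemma is the main tool. It compares quantities at the two ends of a single geodesic, which is why curvature does not appear.

**Lemma 3.2** *Let $\gamma>0$, $r\ge0$, $w\in X_x$ and $\lambda\ge0$. Put*

$$h=-\frac1\gamma\Big(w+\sum_i\lambda_i\nabla c_i(x)\Big),\qquad s=\max\{0,l_1(x,h),\dots,l_m(x,h)\},$$

*and suppose that $\sum_i\lambda_il_i(x,h)=rs$. Let $0<t\le1$, $x_t=\exp_x(th)$, $w_t\in X_{x_t}$ and $\Delta=P_t^{-1}w_t-w$. Suppose that $\nabla^2c_i\preceq KI$ on the segment from $x$ to $x_t$ for all $i$, and that*

$$\langle\Delta,h\rangle\ge\gamma t\|h\|^2,\qquad\|\Delta\|^2\le\frac\gamma4\langle\Delta,h\rangle,\qquad2tK\max\{r,\|\lambda\|_1\}\le\gamma. \tag{14}$$

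*Then*

$$\Psi_\gamma(x_t,w_t,\lambda)+rv(x_t)\le(1-t)\big[\Psi_\gamma(x,w,\lambda)+rv(x)\big].$$

**Proof.** Let $b=\sum_i\lambda_i(P_t^{-1}\nabla c_i(x_t)-\nabla c_i(x))$. Convexity gives $\langle b,h\rangle\ge0$. Applying (7) to $\sum_i\lambda_ic_i$ and using (14), we get $\|b\|^2\le\gamma\langle b,h\rangle$. Since $P_t$ is an isometry, the first term of $\Psi_\gamma(x_t,w_t,\lambda)$ equals

$$\begin{aligned}\frac1{2\gamma}\|-\gamma h+\Delta+b\|^2&\le\frac\gamma2\|h\|^2-\langle\Delta+b,h\rangle+\frac1\gamma\big(\|\Delta\|^2+\|b\|^2\big)\\&\le\frac\gamma2\|h\|^2-\frac34\langle\Delta,h\rangle\\&\le(1-t)\frac\gamma2\|h\|^2-\frac{\gamma t}4\|h\|^2.\end{aligned}$$

The two sides of (6) give

$$-\sum_i\lambda_ic_i(x_t)\le-(1-t)\sum_i\lambda_ic_i(x)-trs,$$

$$rv(x_t)\le(1-t)rv(x)+trs+\tfrac12rKt^2\|h\|^2.$$

Adding the three estimates and using $rKt\le\gamma/2$ proves the lemma. □

We apply the lemma with $\gamma=\mu$, $w=F(x)$, $w_t=F(x_t)$ and $\lambda\in\Lambda(x)$. By (13), $h=h(x)$, $s=0$ and $\sum_i\lambda_il_i(x,h)=0$. The first condition of (14) is (4). If $\|\nabla F\|\le L$ on the segment, then $\|\Delta\|\le Lt\|h\|$, so the second condition holds for $t\le\mu^2/(4L^2)$. Since $f(x_t)\le\Psi_\mu(x_t,F(x_t),\lambda)$, we conclude that

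$$\theta_r(\exp_x(th(x)))\le(1-t)\theta_r(x)\quad\text{if}\quad0<t\le\Big(\frac{4L^2}{\mu^2}+\frac{2K\max\{r,\|\lambda\|_1\}}\mu\Big)^{-1}. \tag{15}$$

**Proposition 3.1** *Problem (1) has a unique solution $x^*$, and (9) holds with some $\lambda^*$ satisfying $\|\lambda^*\|_1\le r_0$. For every $r\ge r_0$ and $x\in X$,*

$$\theta_r(x)\ge\frac\mu2\operatorname{dist}(x,x^*)^2+(r-r_0)v(x),\qquad\theta_r(x)\ge\frac\mu4\|h(x)\|^2. \tag{16}$$

**Proof.** First take $r>r_0$. By Lemma 3.1 and completeness, $\theta_r$ has a minimizer $x$. Inequality (15) holds for all small $t$, so $\theta_r(x)\le0$. Hence $f(x)\le0$, and any $\lambda\in\Lambda(x)$ satisfies $\|\lambda\|_1\le r_0$. Now

$$0\ge\theta_r(x)=\frac\mu2\|h(x)\|^2+\sum_i\lambda_i\big(v(x)-c_i(x)\big)+(r-\|\lambda\|_1)v(x).$$

Every term on the right is nonnegative, so all of them vanish. This gives (9), and uniqueness was shown in Section 2.

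Now let $x$ be arbitrary, let $r\ge r_0$, and let $e$ be a minimizing vector from $x$ to $x^*$. Since $e\in T(x)$ and the objective in (11) is strongly concave,

$$f(x)\ge-\langle F(x),e\rangle-\frac\mu2\|e\|^2+\frac\mu2\|h(x)-e\|^2.$$

By (10), it follows that

$$\theta_r(x)\ge\frac\mu2\big(\|e\|^2+\|h(x)-e\|^2\big)+(r-r_0)v(x).$$

This implies both inequalities in (16). □

# 4 Globally convergent Newton method

For $\lambda\ge0$, define the operator

$$M(x,\lambda)=\nabla F(x)+\sum_i\lambda_i\nabla^2c_i(x)$$

on $X_x$. It satisfies $\langle M(x,\lambda)u,u\rangle\ge\mu\|u\|^2$. The following algorithm has a first order version (a) and a Newton version (b).

## Algorithm 1

**Step 0** Fix $x^0\in X$, $r\ge r_0$ and $\beta,\sigma\in(0,1)$. Put $k:=0$.

**Step 1** Solve (11) to obtain $h(x^k)$ and some $\lambda^k\in\Lambda(x^k)$. Stop if $\theta_r(x^k)=0$. In version (a), put $d^k:=h(x^k)$. In version (b), let $d^k$ be the unique vector in $T(x^k)$ with

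$$\langle F(x^k)+M(x^k,\lambda^k)d^k,\ u-d^k\rangle\ge0\quad\text{for all }u\in T(x^k). \tag{17}$$

**Step 2** Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$\theta_r(\exp_{x^k}(td^k))\le(1-\sigma t)\theta_r(x^k).$$

Put $x^{k+1}:=\exp_{x^k}(t_kd^k)$, increase $k$ by one and return to Step 1.

In $R^n$, (17) is the subproblem of [12]. The test in Step 2 differs from the one used there, in that the value $-\theta_r(x^k)$ replaces the directional derivative.

To state the rate, put

$$D=2\sqrt{\theta_r(x^0)/\mu},\qquad R=r+\theta_r(x^0)/\delta.$$

Let $L$ and $K$ satisfy $\|\nabla F\|\le L$ and $\nabla^2c_i\preceq KI$ on $B(x^*,2D)$, and put $\kappa=(L+RK)/\mu\ge1$. For version (b) we also assume that, along geodesic segments in this ball,

$$\begin{aligned}\|P_t^{-1}\nabla F(x_t)P_t-\nabla F(x)\|&\le L_2t\|u\|,\\\|P_t^{-1}\nabla^2c_i(x_t)P_t-\nabla^2c_i(x)\|&\le K_2t\|u\|.\end{aligned} \tag{18}$$

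**Theorem 4.1** *Let $F$ be strongly monotone and let (8) hold. Define*

$$\bar t=\Big(\frac{4L^2}{\mu^2}+\frac{2RK}\mu\Big)^{-1}\quad\text{in version (a)},$$

$$\bar t=\Big(2\kappa^2+\frac{(L_2+RK_2)D}\mu\Big)^{-1}\quad\text{in version (b), assuming (18)}.$$

*Then Algorithm 1 is well defined, $t_k\ge\beta\bar t$, and every iterate satisfies*

$$\frac\mu2\operatorname{dist}(x^k,x^*)^2+(r-r_0)v(x^k)\le\theta_r(x^k)\le(1-\sigma\beta\bar t)^k\,\theta_r(x^0).$$

**Proof.** Suppose inductively that $\theta_r(x^k)\le\theta_r(x^0)$. We omit the index $k$ and write $h=h(x)$ and $M=M(x,\lambda)$. Proposition 3.1 and Lemma 3.1 give

$$\operatorname{dist}(x,x^*)\le D,\qquad\|h\|\le D,\qquad\|\lambda\|_1\le R.$$

It suffices to prove that

$$\theta_r(\exp_x(td))\le(1-t)\theta_r(x)\quad\text{for }0<t\le\bar t. \tag{19}$$

Indeed, since $\theta_r\ge0$, every such $t$ then passes the test in Step 2.

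In version (a), the segment lies in $B(x^*,2D)$, and (19) follows from (15).

Consider version (b). We first bound $d$. Adding the optimality condition $\langle F(x)+\mu h,d-h\rangle\ge0$ of (11) to (17) with $u=h$ gives $\langle Md-\mu h,h-d\rangle\ge0$. Hence

$$\mu\|d-h\|^2\le\langle M(d-h),d-h\rangle\le\|Mh-\mu h\|\,\|d-h\|.$$

Since $\langle Mh,h\rangle\ge\mu\|h\|^2$, we have $\|Mh-\mu h\|\le\|Mh\|\le\mu\kappa\|h\|$. Therefore $\|d\|\le2\kappa D$. For $t\le\bar t$, the segment from $x$ to $x_t=\exp_x(td)$ thus lies in $B(x^*,2D)$.

Let $V=F+\sum_i\lambda_i\nabla c_i$, so that $V(x)=-\mu h$, and let $z=P_t^{-1}V(x_t)-V(x)$. By (3) and (18),

$$\|z\|\le\mu\kappa t\|d\|,\qquad\|z-tMd\|\le\tfrac12(L_2+RK_2)t^2\|d\|^2.$$

Using $f(x_t)\le\Psi_\mu(x_t,F(x_t),\lambda)$, the convexity of $c_i$ and (13), we obtain

$$\begin{aligned}f(x_t)&\le f(x)-\langle h,z\rangle+\frac{\|z\|^2}{2\mu}+t\langle F(x)+\mu h,d\rangle\\&\le f(x)+t\big[\langle F(x)+\mu h,d\rangle-\langle h,Md\rangle\big]+\frac{t^2}2\big[(L_2+RK_2)D+\mu\kappa^2\big]\|d\|^2.\end{aligned}$$

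The first bracket is estimated as in [12]. By (17) with $u=h$, it is at most

$$\langle F(x),h\rangle+\mu\langle h,d\rangle-\langle Md,d\rangle\le\langle F(x),h\rangle+\frac\mu2\|h\|^2-\frac\mu2\|d\|^2=-f(x)-\frac\mu2\|d\|^2.$$

Moreover, (6) and $d\in T(x)$ give $v(x_t)\le(1-t)v(x)+\frac12Kt^2\|d\|^2$. Since $rK\le\mu\kappa^2$, we arrive at

$$\theta_r(x_t)\le(1-t)\theta_r(x)-\frac{\mu t}2\Big(1-\frac t{\bar t}\Big)\|d\|^2.$$

This proves (19). □

**Remark 4.1** No bound on the sectional curvature or the injectivity radius has been used. The iterates need not be feasible, and their boundedness is a conclusion. In version (a), the term $RK/\mu$ contributed by the constraints is not squared.

# 5 Reducing the number of evaluations

In this section $X$ is a Hadamard manifold, that is, it is simply connected and has nonpositive sectional curvature. We use the following standard facts [10]. The function $\frac12\operatorname{dist}(\cdot,x)^2$ is smooth, its gradient at $y$ is $-\exp_y^{-1}x$, and its Hessian is at least $I$. Also,

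$$2\langle\exp_y^{-1}x,\exp_y^{-1}z\rangle\ge\operatorname{dist}(y,x)^2+\operatorname{dist}(y,z)^2-\operatorname{dist}(x,z)^2. \tag{20}$$

We write $F=A+\nabla\phi$, where $A$ is a $C^1$ field and $\phi$ is a convex $C^2$ function. Only evaluations of $A$ are counted. The main case is $\phi=0$, and the extra term is needed for Corollary 5.1.

The outer iteration will be the proximal point method [7]. Its subproblems are solved while one value of $A$ is kept frozen, an idea taken from gradient sliding [6]. Operator and constraint evaluations are separated for problems in $R^n$ in [14].

On a manifold, a frozen vector has no canonical extension to a monotone field. We avoid this difficulty by transporting the vector along the path of the inner iteration. Lemma 3.2 still applies, because it does not require $w$ and $w_t$ to be values of a field. The merit function bounds the length of the path, and hence the error caused by freezing.

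Fix $L\ge\mu$ and $r>0$, and put $\rho=8L$. As in penalty forms of successive quadratic programming [3], we bound the multipliers and define

$$\Theta(x,w)=\min\{\Psi_\rho(x,w,\lambda)+rv(x)\mid\lambda\ge0,\ \|\lambda\|_1\le r\}. \tag{21}$$

This is a convex quadratic program. For a minimizer $\lambda$, put

$$h(x,w)=-\frac1\rho\Big(w+\sum_i\lambda_i\nabla c_i(x)\Big).$$

The partial derivatives of $\Psi_\rho$ with respect to $\lambda_i$ at this minimizer are $-l_i(x,h(x,w))$. Hence $\lambda$ maximizes $\sum_i\lambda_il_i(x,h(x,w))$ over the feasible set of (21), which is the hypothesis $\sum_i\lambda_il_i=rs$ of Lemma 3.2.

On that feasible set we have $rv(x)-\sum_i\lambda_ic_i(x)\ge0$. It follows that

$$\|h(x,w)\|\le\sqrt{2\Theta(x,w)/\rho},\qquad\sqrt{\Theta(x,w')}\le\sqrt{\Theta(x,w)}+\frac{\|w'-w\|}{\sqrt{2\rho}}. \tag{22}$$

Let $e=\exp_x^{-1}x^*$ and $0<\tau\le1$. Then $l_i(x,\tau e)\le(1-\tau)v(x)$, so taking $u=\tau e$ in (12) gives

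$$\Theta(x,w)\ge\tau\big(rv(x)-\langle w,e\rangle\big)-\frac{\rho\tau^2}2\|e\|^2. \tag{23}$$

## Algorithm 2

**Step 0** Fix $x^0\in X$. Put $N:=\lceil\log_2(24L/\mu)\rceil$ and $k:=0$.

**Step 1** Put $y:=x^k$ and $\chi:=\phi+\frac\rho2\operatorname{dist}(\cdot,x^k)^2$.

**Step 2** Carry out the following *round* $N$ times. Evaluate $w:=A(y)$ and put $\eta:=\Theta(y,w+\nabla\chi(y))$. While $\Theta(y,w+\nabla\chi(y))>\eta/16$, make the following step. With $h=h(y,w+\nabla\chi(y))$ and $y_t=\exp_y(th)$, find the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that

$$\Theta(y_t,P_tw+\nabla\chi(y_t))\le(1-t)\,\Theta(y,w+\nabla\chi(y)), \tag{24}$$

and replace $(y,w)$ by $(y_t,P_tw)$.

**Step 3** Put $x^{k+1}:=y$, increase $k$ by one and return to Step 1.

Each round evaluates $A$ exactly once.

**Lemma 5.1** *A round ends after finitely many steps, and the path it traverses has length at most $2\sqrt{2\eta/\rho}$. If $\|\nabla A\|\le L$ on this path, its end point $y$ satisfies*

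$$\Theta(y,A(y)+\nabla\chi(y))\le\eta/4.$$

**Proof.** Consider an accepted step, and let $\Theta$ and $\Theta^+$ be the values before and after it. By (22), (24) and $\sqrt{1-t}\le1-t/2$, its length satisfies

$$t\|h\|\le t\sqrt{2\Theta/\rho}\le2\sqrt{2/\rho}\,\big(\sqrt\Theta-\sqrt{\Theta^+}\big).$$

Summation gives the bound on the length.

All trial segments therefore lie in a compact set. On it we have $\rho I\preceq\nabla^2\chi\preceq CI$ and $\nabla^2c_i\preceq KI$ for some $C$ and $K$. Apply Lemma 3.2 with $\gamma=\rho$ to the vectors $w+\nabla\chi(y)$ and $P_tw+\nabla\chi(y_t)$. Here

$$\Delta=P_t^{-1}\nabla\chi(y_t)-\nabla\chi(y).$$

By (3) and (7), conditions (14) hold whenever

$$t\le\Big(\frac{4C}\rho+\frac{2rK}\rho\Big)^{-1}. \tag{25}$$

Every such $t$ satisfies (24). The step sizes are thus bounded away from zero, and the round ends.

The vector $w$ is parallel along the path and initially equals $A$. Applying (3) on each segment, we find that $\|A(y)-w\|\le2L\sqrt{2\eta/\rho}$ at the end point. By (22),

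$$\sqrt{\Theta(y,A(y)+\nabla\chi(y))}\le\frac{\sqrt\eta}4+\frac{2L}\rho\sqrt\eta=\frac{\sqrt\eta}2.\qquad\square$$

**Theorem 5.1** *Let $X$ be a Hadamard manifold, let $F=A+\nabla\phi$ be strongly monotone with modulus $\mu\le L$, and let $r\ge\|\lambda^*\|_1$ for some $\lambda^*$ satisfying (9). Suppose that $D$ satisfies*

$$\operatorname{dist}(x^0,x^*)\le D,\qquad\Theta(x^0,F(x^0))\le\rho D^2,\qquad\|\nabla A\|\le L\ \text{ on }B(x^*,7D).$$

*Put $D_k^2=(1-\mu/(16L))^kD^2$. Then the iterates of Algorithm 2 satisfy*

$$\operatorname{dist}(x^k,x^*)\le D_k,\qquad\Theta(x^k,F(x^k))\le\rho D_k^2, \tag{26}$$

$$(r-\|\lambda^*\|_1)\,v(x^k)\le\tfrac32\rho D_k^2. \tag{27}$$

*In particular, for $0<\varepsilon\le1/2$, a point within distance $\varepsilon D$ of $x^*$ is obtained after*

$$O\Big(\frac L\mu\,\log\frac{2L}\mu\,\log\frac1\varepsilon\Big)$$

*evaluations of $A$, where the implied constant is absolute.*

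**Proof.** Put $\tau=\mu/\rho\le1/8$, so that $D_{k+1}^2=(1-\tau/2)D_k^2$. Assume that (26) holds for $k$.

Since $\nabla\chi(x^k)=\nabla\phi(x^k)$, the first round starts with $\eta\le\rho D_k^2$. We claim that round $j=0,\dots,N-1$ starts with $\eta\le4^{-j}\rho D_k^2$. If this holds up to round $j$, then by Lemma 5.1 the path up to the end of that round has length at most

$$2\sqrt2D_k\big(1+\tfrac12+\tfrac14+\cdots\big)=4\sqrt2D_k.$$

The path therefore stays in $B(x^*,7D)$, and Lemma 5.1 gives the claim for the next round.

The same argument applies to the end point $y=x^{k+1}$ of the last round. Since $2^N\ge3/\tau$,

$$\Theta\big(y,F(y)-\rho\exp_y^{-1}x^k\big)\le4^{-N}\rho D_k^2\le\frac{\tau^2}9\rho D_k^2. \tag{28}$$

Let $e=\exp_y^{-1}x^*$. By (23) and (10), the left side of (28) is at least

$$\tau\Big(\frac\mu2\|e\|^2+\rho\langle\exp_y^{-1}x^k,e\rangle\Big).$$

We divide by $\tau\rho/2$ and use (20) to obtain

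$$(1+\tau)\operatorname{dist}(y,x^*)^2+\operatorname{dist}(y,x^k)^2\le\Big(1+\frac{2\tau}9\Big)D_k^2. \tag{29}$$

Since $1+2\tau/9\le(1+\tau)(1-\tau/2)$, this gives $\operatorname{dist}(y,x^*)\le D_{k+1}$. Furthermore, (22), (28) and (29) give

$$\sqrt{\Theta(y,F(y))}\le\Big(\frac\tau3+\sqrt{\frac{1+2\tau/9}2}\,\Big)\sqrt\rho\,D_k\le0.76\sqrt\rho\,D_k\le\sqrt\rho\,D_{k+1}.$$

Thus (26) holds for $k+1$.

Inequality (27) follows from (26), (10) and (23) with $\tau=1$. Finally, each outer iteration uses $N$ evaluations of $A$, and $\lceil(32L/\mu)\ln(1/\varepsilon)\rceil$ outer iterations suffice. □

**Remark 5.1** The choice $r\ge r_0$ is always admissible, by Proposition 3.1. If $x^0\in S$, then $D=\|F(x^0)\|/\mu$ satisfies the first two conditions on $D$. This follows from (10) and from the choice $\lambda=0$ in (21).

**Remark 5.2** Curvature does affect the work between evaluations. Suppose that $\phi=0$, that the sectional curvature is at least $-\omega^2$, and that $\nabla^2c_i\preceq KI$ on $B(x^*,9D)$. All trial points lie within distance $8D$ of $x^k$, so Hessian comparison [10] allows $C=\rho(1+8\omega D)$ in (25). A round then has $O(1+\omega D+rK/L)$ steps. The algorithm does not need to know $\omega$ or $K$.

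Because $\nabla\phi$ is not subject to the Lipschitz bound, regularization introduces no geometric constant into the count. This lets us treat a field $A$ that is only monotone.

**Corollary 5.1** *Let $X$ be a Hadamard manifold and let (8) hold. Let $A$ be monotone, and suppose that problem (1) for $A$ has a solution $\bar x$. Let $L,D>0$ satisfy*

$$\operatorname{dist}(\hat x,\bar x)\le D,\qquad\|A(\hat x)\|\le LD,\qquad\|\nabla A\|\le L\ \text{ on }B(\hat x,8D).$$

*Then, for $0<\varepsilon\le LD$, one can find $x\in X$ and $\lambda\ge0$ with*

$$\Big\|A(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|\le\varepsilon,\qquad\sum_i\lambda_i|c_i(x)|\le\frac{\varepsilon^2}L,\qquad v(x)\le\frac{\delta\varepsilon^2}{L^2D^2},$$

*using $O\big((LD/\varepsilon)\log^2(2LD/\varepsilon)\big)$ evaluations of $A$.*

**Proof.** We run Algorithm 2 with

$$\mu=\frac\varepsilon{4D},\qquad\phi=\frac\mu2\operatorname{dist}(\cdot,\hat x)^2,\qquad x^0=\hat x,\qquad r=\frac{2LD^2}\delta.$$

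The field $F=A+\nabla\phi$ is strongly monotone with modulus $\mu$. Let $(x^*,\lambda^*)$ satisfy (9) for $F$, and put $e=\exp_{x^*}^{-1}\bar x$ and $u=\exp_{x^*}^{-1}\hat x$.

Since $\bar x$ solves the problem for $A$, (5) gives $\langle A(x^*),e\rangle\le0$. On the other hand, $\langle A(x^*)-\mu u,e\rangle\ge0$. Hence $\langle u,e\rangle\le0$, and (20) yields $\|u\|\le D$. By (9), (8) and (5),

$$\delta\|\lambda^*\|_1\le\langle F(x^*),u\rangle\le\|A(\hat x)\|\,\|u\|\le LD^2,$$

so $\|\lambda^*\|_1\le r/2$. Also $\Theta(\hat x,F(\hat x))\le\|A(\hat x)\|^2/(2\rho)\le\rho D^2$. Thus Theorem 5.1 applies.

Take the first $k$ with $D_k\le\varepsilon/(3\rho)$, which is reached within the stated number of evaluations. Let $x=x^k$, and let $\lambda$ attain $\Theta(x,F(x))$. By (26),

$$\Big\|A(x)+\sum_i\lambda_i\nabla c_i(x)\Big\|\le\sqrt2\rho D_k+2\mu D\le\varepsilon.$$

By (27), $rv(x)\le3\rho D_k^2\le\varepsilon^2/(24L)$, which gives the bound on $v(x)$. Finally,

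$$\sum_i\lambda_i|c_i(x)|\le rv(x)+\Big(rv(x)-\sum_i\lambda_ic_i(x)\Big)\le4\rho D_k^2\le\frac{\varepsilon^2}L.\qquad\square$$

# 6 Concluding remarks

For strongly monotone problems satisfying Slater's condition, the merit function with linearized constraints retains its error bound and descent properties on every complete Riemannian manifold. On Hadamard manifolds it leads to evaluation counts that are optimal up to logarithmic factors. Indeed, already for unconstrained problems in Euclidean spaces of large dimension, deterministic first order methods need of order $(L/\mu)\log(1/\varepsilon)$ evaluations in the strongly monotone case [17] and of order $LD/\varepsilon$ in the monotone case [16].

Curvature independence has the same meaning here as in [1]. The bounds contain no geometric factor beyond the constants of the data, although negative curvature can force those constants to be large [2].

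We have not studied local superlinear convergence. We also do not know whether the factor $\log(2L/\mu)$ in Theorem 5.1 can be removed, or whether that theorem extends to manifolds with positive curvature.

# References

[1] Y. Cai, M. I. Jordan, T. Lin, A. Oikonomou and E. V. Vlatakis-Gkaragkounis, Curvature-Independent Last-Iterate Convergence for Games on Riemannian Manifolds, arXiv:2306.16617, 2023.

[2] C. Criscitiello and N. Boumal, Negative Curvature Obstructs Acceleration for Strongly Geodesically Convex Optimization, Even with Exact First-Order Oracles, *Conference on Learning Theory*, 2022.

[3] R. Fletcher, *Practical Methods of Optimization*, second edition, Wiley, Chichester, 1987.

[4] M. Fukushima, Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems, *Mathematical Programming* 53 (1992) 99-110.

[5] Z. Hu, G. Wang, X. Wang, A. Wibisono, J. Abernethy and M. Tao, Extragradient Type Methods for Riemannian Variational Inequality Problems, *International Conference on Artificial Intelligence and Statistics*, 2024.

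[6] G. Lan, Gradient Sliding for Composite Optimization, *Mathematical Programming* 159 (2016) 201-235.

[7] C. Li, G. López and V. Martín-Márquez, Monotone Vector Fields and the Proximal Point Algorithm on Hadamard Manifolds, *Journal of the London Mathematical Society* 79 (2009) 663-683.

[8] D. Martínez-Rubio, C. Roux, C. Criscitiello and S. Pokutta, Accelerated Methods for Riemannian Min-Max Optimization Ensuring Bounded Geometric Penalties, arXiv:2305.16186, 2023.

[9] S. Z. Németh, Variational Inequalities on Hadamard Manifolds, *Nonlinear Analysis* 52 (2003) 1491-1498.

[10] P. Petersen, *Riemannian Geometry*, third edition, Springer, Cham, 2016.

[11] C. Roux, D. Martínez-Rubio and S. Pokutta, Implicit Riemannian Optimism with Applications to Min-Max Problems, *International Conference on Machine Learning*, 2025.

[12] K. Taji and M. Fukushima, A Globally Convergent Newton Method for Solving Variational Inequality Problems with Inequality Constraints, Nara Institute of Science and Technology, September 1994.

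[13] K. Taji and M. Fukushima, A New Merit Function and a Successive Quadratic Programming Algorithm for Variational Inequality Problems, *SIAM Journal on Optimization* 6 (1996) 704-713.

[14] Y. Wu, Q. Luo and Y. Ouyang, Parameter-Free First-Order Method for Constrained Variational Inequalities, arXiv:2611.00229, 2026.

[15] Y. Yao, L. O. Jolaoso, Y. Shehu and J.-C. Yao, Primal Methods for Constrained Variational Inequalities: Optimal Rates, Feasibility Trade-offs, and Lower Bounds, arXiv:2609.32981, 2026.

[16] T. Yoon and E. K. Ryu, Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm, *International Conference on Machine Learning*, 2021.

[17] J. Zhang, M. Hong and S. Zhang, On Lower Iteration Complexity Bounds for the Convex Concave Saddle Point Problems, *Mathematical Programming* 194 (2022) 901-935.

[18] L. Zhang, N. He and M. Muehlebach, Primal Methods for Variational Inequality Problems with Functional Constraints, arXiv:2403.12859, 2024.
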